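# A Recoverability Theorem for All Tensor Models of Hyperspectral Super-Resolution Under General Spatial Blurring

Claude

*Autonomous unpublished manuscript*

**Abstract**—Exact recovery in hyperspectral super-resolution has been proved for one tensor model at a time, nearly always under separable blurring. We prove a single guarantee for every spatial degradation and every polynomially parametrized model that is closed under mode products. The model enters through one integer $w$, the number of parameters added by the first band that the multispectral image does not see. The degradation enters through another, its capacity. A generic $M\times M$ scene is uniquely determined whenever the capacity is at least $w+M$. For an $m\times m$ hyperspectral image, the capacity never exceeds $m^2$, and under separable blurring it never exceeds $m$. We show that, for a fixed kernel size and downsampling factor, it is either $O(m)$ or of order $m^2$. Almost every anisotropic Gaussian kernel at least twice as wide as the downsampling factor is of the second kind, and generic wide kernels approach $m^2$. In particular, a block-sparse Tucker model with three unknown factors is recoverable at full spatial rank, with the optimal order of active blocks.

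**Index Terms**—Image fusion, hyperspectral super-resolution, tensor factorization, recoverability, nonseparable blurring, group sparsity.

## 1 Introduction

A hyperspectral image (HSI) pays for its many bands with coarse pixels, and a multispectral image (MSI) makes the opposite trade. Hyperspectral super-resolution (HSR) fuses the two into a super-resolution image (SRI). Since the fusion equations are underdetermined, a model of the SRI is needed. The basic theoretical question is *recoverability*: do the model and the two images determine the SRI?

Tensor models are attractive because this question can be answered for them. Guarantees exist for the canonical polyadic (CP) [2], Tucker [3], LL1 [4], and LMN [5] models. Each rests on an identification argument particular to its decomposition, and each is stated for separable blurring. Other successful models, including sparse Tucker cores [6] and tensor rings [7], have lacked such an analysis [3], [5].

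Wang *et al.* [1] observed that realistic kernels, such as the anisotropic Gaussian kernel (AGK), are not separable. They wrote the degradation as a sum of $\mathsf{kr}$ Kronecker products and proved recoverability of a Tucker model under conditions that force its spatial ranks to be at most $m/\mathsf{kr}$. Nonseparability thus appears as a penalty. Their algorithm, however, works at full spatial rank with blockwise group sparsity (BGS) in the core, where that theorem does not apply. Is the BGS model recoverable? Does nonseparability harm recovery or help it? And must every new model have its own theorem?

For unstructured measurements, counting parameters settles such questions [8]. Extensions allow measurements drawn independently from a variety [9], or a model moved by a generic transformation of the whole signal space [10]. These results do not apply to HSR, where all HSI pixels share one small kernel and the model can be moved only along its modes. Indeed, counting fails badly for separable blurring, as is familiar from Kronecker compressed sensing [11].

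We show that nonseparable blurring can restore it. Our contributions are as follows.

- We prove a recoverability theorem for all tensor models and all degradations (Thm. 3.1). It gives global uniqueness of the SRI and needs no uniqueness of the decomposition.
- We prove a dichotomy for all kernels (Thm. 3.2). Either some model with $O(m)$ parameters per band is unrecoverable, or every model with up to a constant times $m^2$ is recoverable. One rank test decides which.
- We place almost every sufficiently wide AGK in the second class, with a sharp width threshold (Thm. 3.3). For generic kernels, the constant tends to the optimal value 1 as the width grows (Thm. 3.4).
- We obtain what are, to our knowledge, the first guarantees at full spatial rank for the BGS and tensor-ring models (Cors. 4.1 and 4.3).

Sec. 2 gives background, Sec. 3 presents the general theory, Sec. 4 applies it, and Sec. 5 concludes. The longer proofs are in the supplemental material.

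## 2 Background

### 2.1 Tensors and Notation

Vectors, matrices, and tensors are written $\mathbf a$, $\mathbf A$, and $\mathcal A$. The mode-$n$ product is $\times_n$, and the bands of $\mathcal Z$ are $\mathbf Z_1,\dots,\mathbf Z_S$. For a set $\Omega$ of matrix positions, $W_\Omega$ is the space of matrices supported on $\Omega$. A *Young diagram* is a set of positions closed under moving up and left.

A property is *generic* if it holds on a nonempty Zariski-open set. A property that holds for generic complex parameters holds for almost all real ones, and hence with probability 1 under any absolutely continuous distribution. We therefore work over $\mathbb C$ when convenient.

### 2.2 The Degradation Model

Let $M=dm$ with $d,m\ge2$. An SRI $\mathcal Z\in\mathbb R^{M\times M\times S}$ produces the HSI $\mathcal X$ and the MSI $\mathcal Y$ through

$$\mathbf X_j=\mathsf D(\mathbf Z_j)\quad(1\le j\le S),\qquad \mathcal Y=\mathcal Z\times_3\mathbf R. \tag{2.1}$$

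Here $\mathsf D:\mathbb R^{M\times M}\to\mathbb R^{m\times m}$ is linear, and $\mathbf R\in\mathbb R^{s\times S}$ has rank $s$, with $1\le s<S$. We call $\mathsf D$ *separable* if $\mathsf D(\mathbf Z)=\mathbf P_1\mathbf Z\mathbf P_2^T$.

Periodic blurring by a $\phi\times\phi$ kernel $\mathbf\Phi$, followed by downsampling, gives

$$\mathsf D_{\mathbf\Phi}(\mathbf Z)[a,b]=\sum_{i,j=0}^{\phi-1}\mathbf\Phi[i,j]\,\mathbf Z[da+i,db+j], \tag{2.2}$$

with pixel indices taken modulo $M$. Its Kronecker rank is $\operatorname{rank}\mathbf\Phi$ [1].

### 2.3 AGK

An AGK of width $\phi=2r+1$ is, up to normalization,

$$\mathbf\Phi[i,j]=\exp\left(-\tfrac12[i-r,\ j-r]\,\mathbf\Lambda\,[i-r,\ j-r]^T\right), \tag{2.3}$$

where $\mathbf\Lambda$ is a positive definite $2\times2$ matrix. "Almost every AGK" refers to Lebesgue measure on $\mathbf\Lambda$.

## 3 A General Recoverability Theory

### 3.1 Tensor Models

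**Definition 3.1 (Tensor Model).** *A tensor model is the image $V$ of a polynomial map $f:\mathbb R^N\to\mathbb R^{M\times M\times S}$, provided that $V$ is closed under mode products with square matrices. It is* recoverable *if, for almost every $\boldsymbol\theta$, no other element of $V$ has the same HSI and MSI as $f(\boldsymbol\theta)$.*

The CP, Tucker, LL1, LMN, tensor-train, and tensor-ring models all qualify. So do Tucker models with any prescribed zero pattern in the core, and sums of any of these.

**Definition 3.2 (Band Increment).** *Let $\delta_j$ be the generic rank of the Jacobian of the first $j$ bands of $f$, with $\delta_0=0$. The dimension of the model is $\delta_S$, and its band increment is $w=\delta_{s+1}-\delta_s$.*

The generic Jacobian rank of a set of bands is the dimension of the projection of $V$ to those bands. It is submodular in the set, and it depends only on the size of the set because $V$ is closed under band permutations. Hence $\delta_j$ is concave in $j$, and

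$$w\le\frac{\delta_{s+1}-\delta_j}{s+1-j},\qquad 0\le j\le s. \tag{3.1}$$

In particular, a model with $N_0$ shared parameters and $N_1$ further parameters per band has $w\le N_1+N_0/(s+1)$.

### 3.2 The Capacity of a Degradation

**Definition 3.3 (Capacity).** *A subspace $W\subseteq\mathbb C^{M\times M}$ is* resolved *if $\mathsf D$ is injective on $\mathbf U_1W\mathbf U_2^T$ for some, and hence for generic, invertible $\mathbf U_1,\mathbf U_2$. The capacity $\mathsf{cap}(\mathsf D)$ is the largest $n$ such that every subspace of dimension $n$ is resolved.*

Clearly $\mathsf{cap}(\mathsf D)\le m^2$. We call $\Omega$ resolved if $W_\Omega$ is. Finitely many rank tests determine the capacity.

**Proposition 3.1.** *For $n\le M^2$, we have $\mathsf{cap}(\mathsf D)\ge n$ if and only if every Young diagram with $n$ cells in the $M\times M$ square is resolved.*

### 3.3 Recoverability

**Theorem 3.1.** *Let $V$ be any tensor model and $\mathsf D$ any spatial degradation.*

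1. *The model is recoverable if*
$$w\le\mathsf{cap}(\mathsf D)-M. \tag{3.2}$$
*Moreover, given any countable family of tensor models of dimension at most that of $V$, almost every $f(\boldsymbol\theta)$ shares its observations with no other tensor in any of them.*
2. *If $V$ is recoverable and its generic spectral rank is $C>s$, then $w\le(C-s)m^2$.*

By the second assertion in part 1, the ranks or the sparsity pattern need not be known in advance. It is enough to select, from a list of candidates containing $V$, a model of least dimension that fits the data.

Condition (3.2) cannot be relaxed to $w\le\mathsf{cap}(\mathsf D)+1$ for any $\mathsf D$, as we show in Sec. 4.1. The capacity is therefore the best threshold valid for all models and all $s$, up to the additive term $M$.

### 3.4 The Capacity of Blurring Kernels

The *hook* is the Young diagram formed by the first row and the first column. It is resolved exactly when, for generic $\mathbf u,\mathbf v$, the map $\mathsf D$ is injective on

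$$W(\mathbf u,\mathbf v)=\{\mathbf h\mathbf v^T-\mathbf u\mathbf g^T:\ \mathbf g,\mathbf h\in\mathbb C^M\}.$$

**Theorem 3.2 (Dichotomy).** *Every $\phi\times\phi$ kernel satisfies exactly one of the following.*

1. *The hook is not resolved. Then $\mathsf{cap}(\mathsf D_{\mathbf\Phi})\le2M-2$, and some tensor model with $w\le3M$ is not recoverable.*
2. *The hook is resolved. Then*
$$\mathsf{cap}(\mathsf D_{\mathbf\Phi})\ge\left\lfloor\frac{m^2}{(d+1)^2\phi^2}\right\rfloor.$$

*The first case holds whenever $\operatorname{rank}\mathbf\Phi\le d$ or $\phi<2d$. Every separable degradation has capacity at most $m$.*

The width obstruction $\phi<2d$ is sharp, even within the three-parameter family (2.3).

**Theorem 3.3.** *Let $\phi\ge2d$. For almost every $\phi\times\phi$ kernel, and for almost every AGK if $\phi$ is odd, we have for all $m$*

$$\mathsf{cap}(\mathsf D_{\mathbf\Phi})\ge\left\lfloor\frac{(d-1)\,m^2}{8(\phi+d)}\right\rfloor.$$

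For example, take $\phi=9$ and $d=4$. An isotropic Gaussian has capacity at most $m$, whereas almost every AGK has capacity at least $\lfloor3m^2/104\rfloor$. With $d=8$, as in the simulations of [1], every $9\times9$ kernel is in the first case of Thm. 3.2. This does not conflict with those simulations, since capacity is a worst case over models.

With more freedom in the blur, the upper bound $m^2$ is approached or attained.

**Theorem 3.4.** *Let $d\le\phi\le M$ and $n=\lfloor\phi/d\rfloor$.*

1. *Almost every $\phi\times\phi$ kernel has capacity at least $\lfloor(1-4d/n)m^2\rfloor$, and exactly $m^2$ if $\phi=M$.*
2. *If each HSI pixel has its own $\phi\times\phi$ kernel in (2.2), then the capacity is $m^2$ for almost every choice of these kernels.*

When the capacity is $m^2$, Thm. 3.1 nearly decides every model of spectral rank $s+1$. Such a model is recoverable if $w\le m^2-M$ and unrecoverable if $w>m^2$.

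### 3.5 Blind HSR

**Corollary 3.1.** *Let $\mathsf D=\mathsf D_{\mathbf\Phi}$ with $\phi\le m$, and let $V\neq\{0\}$ satisfy (3.2). If $\mathbf R$ and $\phi$ are known, then the observations of almost every $f(\boldsymbol\theta)$ determine both the kernel and the SRI.*

*Proof.* As in [12], every admissible kernel satisfies $\mathsf D_{\mathbf\Phi}(\mathbf Y_1)=(\mathcal X\times_3\mathbf R)_1$. It suffices to find one point of the Zariski closure of $V$ at which the left side is injective in $\mathbf\Phi$. That closure contains every rank-one tensor. We may thus take $\mathbf Y_1=\mathbf u_A\mathbf u_A^T$ with $|A|=\phi$, in the notation of Sec. 6.3, and injectivity follows from (6.1) and (6.2). ∎

## 4 Recovery at Full Spatial Rank

### 4.1 Tensor Blockwise Group Sparsity

Consider the model

$$\mathcal Z=\mathcal G\times_1\mathbf U_1\times_2\mathbf U_2\times_3\mathbf U_3, \tag{4.1}$$

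where $\mathbf U_1,\mathbf U_2\in\mathbb R^{M\times M}$ and $\mathbf U_3\in\mathbb R^{S\times C}$ are unknown, $C\le S$, and $\mathcal G$ vanishes outside a prescribed set of free entries. Let $\Omega$ be the set of positions $(i,j)$ whose tube $\mathcal G[i,j,:]$ has a free entry. In the BGS model of [1], the free entries form $K$ blocks of size $t_1\times t_2\times t_3$, so $|\Omega|\le t_1t_2K$.

Say that the pattern has *full spatial rank* if some $M$ tubes, in distinct rows and columns, have at least two free entries each. For BGS with $t_3\ge2$, this just means that a generic band is nonsingular.

**Corollary 4.1.** *Let $s\ge2$. For any pattern of full spatial rank, the model (4.1) is recoverable if*

$$|\Omega|\le\frac{s-1}{s+1}\,\big(\mathsf{cap}(\mathsf D)-M\big).$$

*Proof.* Each band lies in $\mathbf U_1W_\Omega\mathbf U_2^T$, so $\delta_{s+1}\le2M^2+(s+1)|\Omega|$.

Permute the $M$ distinguished tubes onto the diagonal and set all others to zero. For generic $\mathbf U_3$, each of them can contribute any pair of values to the first two bands. These bands can therefore equal $\mathbf U_1\mathbf U_2^T$ and $\mathbf U_1\mathbf\Delta\mathbf U_2^T$ for any diagonal $\mathbf\Delta$. Such pairs include the open set on which $\mathbf Z_2\mathbf Z_1^{-1}$ has distinct real eigenvalues, so $\delta_2=2M^2$. Now (3.1) gives $w\le\frac{s+1}{s-1}|\Omega|$. ∎

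Conversely, suppose that $C>s$, that the tubes in $\Omega$ are entirely free, and that $\Omega$ is not resolved. For generic factors, choose a nonzero $\mathbf G\in W_\Omega$ with $\mathsf D(\mathbf U_1\mathbf G\mathbf U_2^T)=0$ and a nonzero $\mathbf c\in\ker\mathbf R\mathbf U_3$. Adding their outer product to the core changes the SRI but neither observation.

This has two consequences. First, such models require $|\Omega|\le m^2$. Cor. 4.1 thus has the optimal order for the kernels of Thm. 3.3, and at capacity $m^2$ it is asymptotically within the factor $(s-1)/(s+1)$ of optimal. Second, Prop. 3.1 supplies an unresolved $\Omega$ with $\mathsf{cap}(\mathsf D)+1$ cells. Its model has $w\le|\Omega|+2M^2/(s+1)$, and so $w\le\mathsf{cap}(\mathsf D)+1$ for large $s$. This proves the sharpness claimed in Sec. 3.3.

For the coding stage of [1], in which the factors are given, the guarantee is uniform over all cores.

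**Corollary 4.2.** *For almost every $(\mathbf U_1,\mathbf U_2,\mathbf U_3)$, every core with $K\le\mathsf{cap}(\mathsf D)/(2t_1t_2)$ nonzero blocks is the unique core with the fewest nonzero blocks that fits its observations.*

*Proof.* Generic $\mathbf U_1,\mathbf U_2$ make $\mathsf D$ injective on $\mathbf U_1W_\Omega\mathbf U_2^T$ for all of the finitely many $\Omega$ with $|\Omega|\le\mathsf{cap}(\mathsf D)$, and generic $\mathbf U_3$ has full column rank. The difference of two competing cores has at most $2t_1t_2K$ nonzero tubes, so it vanishes. ∎

### 4.2 Tensor Rings

The tensor-ring model of rank $R$ is $\mathcal Z[i,j,k]=\operatorname{tr}(\mathbf A_i\mathbf B_j\mathbf C_k)$, with all matrices of size $R\times R$. Its spatial rank is full when $R^2=M$.

**Corollary 4.3.** *If $s\ge2$, $R^2\le M$, and $R^3+3R^2\le\mathsf{cap}(\mathsf D)-M$, then the tensor-ring model is recoverable. For a fixed kernel as in Thm. 3.3 and large $m$, this covers every $R\le\sqrt M$.*

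*Proof.* Take $\mathbf C_1=\mathbf I$ and $\mathbf C_2=\operatorname{diag}(1,\dots,R)$. Then $\mathbf Z_1=\sum_r\mathbf E_r$ and $\mathbf Z_2=\sum_r r\mathbf E_r$, where the $\mathbf E_r$ are arbitrary matrices of rank at most $R$. Generically their column spaces are independent, as are their row spaces. Then $(\mathbf Z_2\mathbf Z_1^\dagger)^k\mathbf Z_1=\sum_r r^k\mathbf E_r$ for all $k\ge0$, so the two bands determine every $\mathbf E_r$. Thus $\delta_2\ge2MR^2-R^3$. Since $\delta_{s+1}\le2MR^2+(s+1)R^2$, (3.1) gives $w\le R^3+3R^2$. ∎

## 5 Conclusion

Recoverability in HSR can be certified by comparing one integer of the model with one integer of the sensor. The second is at most $m$ for separable blurring and of order $m^2$ for almost every sufficiently wide AGK. In this sense nonseparability helps recovery, and it yields a guarantee for the BGS model at full spatial rank.

Our results concern uniqueness for generic scenes and exact data. They provide neither an efficient algorithm nor a noise bound. The constant in Thm. 3.3 is not optimized, and we do not know whether a fixed AGK can have capacity $(1-o(1))m^2$.

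## 6 Supplemental Material

### 6.1 Proof of Prop. 3.1

This is the degeneration underlying generic initial ideals and algebraic shifting; see, e.g., [13]. Borel's fixed-point theorem [14] states that a connected solvable algebraic group acting on a nonempty projective algebraic set has a fixed point.

The unresolved $n$-dimensional subspaces form an intersection of closed subsets of the Grassmannian, one for each $(\mathbf U_1,\mathbf U_2)$. This set is invariant under $W\mapsto\mathbf U_1W\mathbf U_2^T$. If it is nonempty, it contains a subspace fixed by all pairs of invertible upper triangular matrices.

Diagonal pairs scale the matrix units by distinct characters, so this subspace is some $W_\Omega$. Triangular invariance makes $\Omega$ a Young diagram. The converse is immediate. ∎

### 6.2 Proof of Thm. 3.1

After an invertible mode-3 product, which preserves every tensor model, we may assume $\mathbf R=[\mathbf I_s\ \ \mathbf 0]$. The observations are then equivalent to

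$$\mathsf F(\mathcal Z)=\big(\mathbf Z_1,\dots,\mathbf Z_s,\mathsf D(\mathbf Z_{s+1}),\dots,\mathsf D(\mathbf Z_S)\big).$$

The complex Zariski closure $\bar V$ is irreducible and closed under complex mode products. The preimage under $f$ of a proper closed subset of $\bar V$ has measure zero, so it suffices to treat generic $\mathcal Z\in\bar V$.

Let $T_{\mathcal Z}$ be the tangent space at a smooth point. For $\mathbf u\in\mathbb C^M$, let $E_{\mathbf u}$ be the space of tensors whose first $s$ bands vanish and whose other bands have the form $\mathbf u\mathbf g_j^T$.

**Lemma 6.1.** *Under (3.2), $\mathsf F$ is injective on $T_{\mathcal Z}+E_{\mathbf u}$ for generic $(\mathcal Z,\mathbf u)\in\bar V\times\mathbb C^M$.*

*Proof.* Fix a generic pair and put $T=T_{\mathcal Z}+E_{\mathbf u}$. For $J\subseteq\{s+1,\dots,S\}$, let $\rho(J)$ be the dimension of the projection of $T$ to the bands $\{1,\dots,s\}\cup J$. The function $\rho$ is submodular, and by genericity and symmetry it depends only on $|J|$. Also $\rho(\emptyset)=\delta_s$ and $\rho(\{s+1\})\le\delta_{s+1}+M$. Hence, for each $j>s$, the space

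$$W_j=\{\mathbf H_j:\ \mathcal H\in T,\ \mathbf H_1=\dots=\mathbf H_{j-1}=0\}$$

has dimension at most $w+M$, because that dimension is an increment of $\rho$.

Choose invertible $\mathbf U_1,\mathbf U_2$ such that $\mathsf D$ is injective on every $\mathbf U_1W_j\mathbf U_2^T$. Then $\mathsf F$ is injective on $T^*=T\times_1\mathbf U_1\times_2\mathbf U_2$. Indeed, the first nonzero band of an element of $T^*\cap\ker\mathsf F$ would have some index $j>s$ and lie in $\mathbf U_1W_j\mathbf U_2^T\cap\ker\mathsf D$.

By invariance, $T^*$ is the space attached to the pair $(\mathcal Z\times_1\mathbf U_1\times_2\mathbf U_2,\ \mathbf U_1\mathbf u)$. Its dimension is the generic, hence maximal, one. Lower semicontinuity of $\dim\mathsf F(T_{\mathcal Z}+E_{\mathbf u})$ completes the proof. ∎

*Part 1.* We now pass from tangent spaces to global uniqueness, in the spirit of the identifiability criteria for secant varieties [15]. Let $V'$ be a tensor model with $\dim V'\le\dim V$, possibly $V$ itself. It suffices to treat one such model.

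Let $Q$ and $Q'$ be the Zariski closures of $\mathsf F(V)$ and $\mathsf F(V')$. Both are irreducible, and Lemma 6.1 gives $\dim Q=\dim V\ge\dim Q'$. If $Q\ne Q'$, then $Q\not\subseteq Q'$, and no element of $V'$ fits the observations of a generic $\mathcal Z$.

Suppose that $Q=Q'$. For generic $\mathcal Z$, the point $\mathsf F(\mathcal Z)$ is smooth on $Q$, with tangent space $\mathsf F(T_{\mathcal Z})$. Moreover, the conclusion of Lemma 6.1 holds for a dense open set of $\mathbf u$, and so for all members of some basis $\mathbf u_1,\dots,\mathbf u_M$. Write $\mathbf I=\sum_i\mathbf u_i\mathbf y_i^T$.

Let $\mathcal Z'\in V'$ satisfy $\mathsf F(\mathcal Z')=\mathsf F(\mathcal Z)$, and put $\mathcal H=\mathcal Z'-\mathcal Z$. For any matrix $\mathbf A$, the line $t\mapsto\mathsf F(\mathcal Z'\times_1(\mathbf I+t\mathbf A))$ lies in $Q$ and passes through $\mathsf F(\mathcal Z)$. So does the corresponding line for $\mathcal Z$. Subtracting their directions gives

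$$\mathsf F(\mathcal H\times_1\mathbf A)\in\mathsf F(T_{\mathcal Z}).$$

The first $s$ bands of $\mathcal H$ vanish, so $\mathcal H\times_1\mathbf u_i\mathbf y_i^T\in E_{\mathbf u_i}$. Injectivity on $T_{\mathcal Z}+E_{\mathbf u_i}$ now forces $\mathcal H\times_1\mathbf u_i\mathbf y_i^T\in T_{\mathcal Z}$. Summing over $i$ yields $\mathcal H\in T_{\mathcal Z}$. Since $\mathsf F(\mathcal H)=0$, we conclude that $\mathcal H=0$.

*Part 2.* By symmetry, the first $C$ bands of a generic $\mathcal Z=f(\boldsymbol\theta)$ are independent, and the others are linear combinations of them. Suppose that $w>(C-s)m^2$. Then $\delta_C>\delta_s+(C-s)m^2$, and the right side bounds the Jacobian rank of the first $C$ components of $\mathsf F\circ f$.

By the constant-rank theorem, almost every $\boldsymbol\theta$ admits a real $\boldsymbol\theta'$ for which these components agree but the first $C$ bands do not. Keep the first $C$ bands of $f(\boldsymbol\theta')$, and rebuild the others by the linear combinations valid for $\mathcal Z$. This is a mode-3 product, so it gives a second element of $V$ with the same observations. ∎

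### 6.3 The Polyphase Decomposition

We use the standard polyphase description of a downsampled convolution [16]. Call a matrix *null* if it lies in $\ker\mathsf D_{\mathbf\Phi}$. Let $\mathbf H_\ell(\mathbf u)$ be the $m\times\ell$ matrix with entries $\mathbf u[da+i]$, and write $\mathbf H=\mathbf H_\phi$. Then

$$\mathsf D_{\mathbf\Phi}(\mathbf u\mathbf v^T)=\mathbf H(\mathbf u)\,\mathbf\Phi\,\mathbf H(\mathbf v)^T. \tag{6.1}$$

A *frequency* is an $m$th root of unity $z$. The space $\mathbb C^M$ is the direct sum of the $d$-dimensional spaces $B_z=\{\mathbf u:\mathbf u[i+d]=z\,\mathbf u[i]\text{ for all }i\}$. For a set $A$ of frequencies, put $B_A=\bigoplus_{z\in A}B_z$.

Let a hat denote the first $d$ entries of a vector. For $\mathbf u\in B_z$ and $\mathbf v\in B_y$,

$$\mathsf D_{\mathbf\Phi}(\mathbf u\mathbf v^T)[a,b]=z^ay^b\,\hat{\mathbf u}^T\mathbf K(z,y)\hat{\mathbf v},\qquad \mathbf K(z,y)[i,j]=\sum_{a,b}\mathbf\Phi[i+ad,j+bd]\,z^ay^b.$$

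The arrays $(z^ay^b)_{a,b}$ are linearly independent. Therefore **every component of a null matrix in $B_A\otimes B_{A'}$ is null.**

For $\zeta^M=1$, let $\mathbf e_\zeta=(\zeta^i)_i$. Choose a $d$th root $\zeta(z)$ of each frequency, and put $\mathbf u_A=\sum_{z\in A}\mathbf e_{\zeta(z)}\in B_A$. The matrix $\mathbf H_\ell(\mathbf u_A)$ is the product of the Vandermonde matrices $[z^a]_{a,z}$ and $[\zeta(z)^i]_{z,i}$. Hence

$$\operatorname{rank}\mathbf H_\ell(\mathbf u_A)=\ell\qquad\text{whenever }\ell\le|A|. \tag{6.2}$$

### 6.4 Proof of Thm. 3.2

Take a rank factorization $\mathbf\Phi=\mathbf Q_1\mathbf Q_2^T$ with $k=\operatorname{rank}\mathbf\Phi$, and put $\mathsf L_i\mathbf u=\mathbf H(\mathbf u)\mathbf Q_i$. Then $\mathsf D_{\mathbf\Phi}(\mathbf u\mathbf v^T)=(\mathsf L_1\mathbf u)(\mathsf L_2\mathbf v)^T$. Set $n_0=(d+1)\phi$.

**Lemma 6.2.** *If the hook is resolved and $|A|,|A'|\ge n_0$, then $\mathsf D_{\mathbf\Phi}$ is injective on $W(\mathbf u_A,\mathbf u_{A'})$.*

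*Proof.* Both $\mathsf L_i$ are injective, for otherwise the hook would not be resolved. Write $\mathbf u=\mathbf u_A$ and $\mathbf v=\mathbf u_{A'}$, and let $\mathbf h\mathbf v^T-\mathbf u\mathbf g^T$ be null. By (6.2), $\mathsf L_1\mathbf u$ and $\mathsf L_2\mathbf v$ have rank $k$. Hence, for some $k\times k$ matrix $\mathbf N$,

$$\mathsf L_1\mathbf h=(\mathsf L_1\mathbf u)\mathbf N,\qquad \mathsf L_2\mathbf g=(\mathsf L_2\mathbf v)\mathbf N^T.$$

If $\mathbf N=c\mathbf I$, then $\mathbf h=c\mathbf u$ and $\mathbf g=c\mathbf v$, and the null matrix is zero. Suppose that $\mathbf N$ is not scalar.

Let $\mathbf P(z)$ be the $d\times k$ matrix with rows $\sum_a\mathbf Q_1[i+ad,:]z^a$. For $\mathbf x\in B_z$, row $a$ of $\mathsf L_1\mathbf x$ is $z^a\hat{\mathbf x}^T\mathbf P(z)$. Thus $\mathbf P(z)$ has rank $d$ at every frequency. Comparing frequency components in the first identity shows that

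$$\begin{bmatrix}\mathbf P(\zeta^d)\\ (1,\zeta,\dots,\zeta^{d-1})\,\mathbf P(\zeta^d)\,\mathbf N\end{bmatrix}$$

has rank $d$ at each $\zeta=\zeta(z)$ with $z\in A$. Its entries have degree less than $\phi$ in $\zeta$. Its minors of order $d+1$ therefore have degree less than $n_0$ and vanish identically.

It follows that $(\mathsf L_1\mathbf e_\zeta)\mathbf N$ lies in the range of $\mathsf L_1$ for every $M$th root of unity $\zeta$. The $\mathbf e_\zeta$ form a basis, so some matrix $\mathbf A_1$ satisfies $\mathsf L_1\mathbf A_1\mathbf x=(\mathsf L_1\mathbf x)\mathbf N$ for all $\mathbf x$. Taking $\mathbf x=\mathbf u$ shows that $\mathbf A_1$ is not scalar. Likewise, some $\mathbf A_2$ satisfies $\mathsf L_2\mathbf A_2\mathbf y=(\mathsf L_2\mathbf y)\mathbf N^T$.

For generic $\mathbf x,\mathbf y$, the matrix $(\mathbf A_1\mathbf x)\mathbf y^T-\mathbf x(\mathbf A_2\mathbf y)^T$ is then a nonzero null element of $W(\mathbf x,\mathbf y)$. This is a contradiction. ∎

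*The second case.* Put $p=\lfloor m/n_0\rfloor$. The bound is trivial if $p=0$. Otherwise, partition the frequencies into sets $A_1,\dots,A_p$ of size at least $n_0$. Let the first $p$ columns of both $\mathbf U_1$ and $\mathbf U_2$ be the vectors $\mathbf u_{A_i}$.

If $\mathbf G$ is supported on the union of the first $p$ rows and columns, then the component of $\mathbf U_1\mathbf G\mathbf U_2^T$ in $B_{A_i}\otimes B_{A_j}$ lies in $W(\mathbf u_{A_i},\mathbf u_{A_j})$. By Lemma 6.2, this union is resolved. It contains every Young diagram with fewer than $(p+1)^2$ cells, and $(p+1)^2>m^2/n_0^2$. Prop. 3.1 gives the bound.

*The first case.* The hook has $2M-1$ cells, which bounds the capacity. The model with bands $\mathbf Z_j=\mathbf h_j\mathbf v^T-\mathbf u\mathbf g_j^T$ has $w\le2M+2M/(s+1)\le3M$. It is not recoverable, since one may add the outer product of a nonzero null element of $W(\mathbf u,\mathbf v)$ and a nonzero vector in $\ker\mathbf R$.

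*Low rank.* Let $k\le d$ and $k'=\min(d,m)\ge2$. The image of $W(\mathbf u,\mathbf v)$ lies in $X\otimes\mathbb C^m+\mathbb C^m\otimes Y$, where $X$ and $Y$ are the column spaces of $\mathsf L_1\mathbf u$ and $\mathsf L_2\mathbf v$. Its dimension is at most $2k'm-k'^2<2M-1$, so the hook is not resolved. If $\mathsf D$ is separable, a single row of $m+1$ cells has an image of dimension at most $m$.

*Small width.* Pad the kernel with zeros to width $2d-1$, and let $\mathbf c$ be the unit vector at index $d-1$. For $\mathbf x\in\mathbb C^m$, let $\iota\mathbf x\in\mathbb C^M$ have the entry $\mathbf x[a]$ at $da+d-1$ and zeros elsewhere. Then $\mathbf H(\iota\mathbf x)=\mathbf x\mathbf c^T$.

For generic $\mathbf u,\mathbf v$, put $\mathbf h=\iota(\mathbf H(\mathbf u)\mathbf\Phi\mathbf c)$ and $\mathbf g=\iota(\mathbf H(\mathbf v)\mathbf\Phi^T\mathbf c)$. By (6.1), $\mathbf h\mathbf v^T-\mathbf u\mathbf g^T$ is null. If $\mathbf h\ne0$, this matrix is nonzero, since $\mathbf h$ has zero entries and $\mathbf u$ has none. If $\mathbf h=0$, then $\mathbf u(\iota\mathbf x)^T$ is null for every $\mathbf x$. Either way the hook is not resolved. ∎

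### 6.5 Proof of Thm. 3.3

Let $\mathfrak A$ be the space of $\phi\times\phi$ matrices in which, for each $i<\phi-d$, column $i+d$ is column $i$ shifted down by $d$. Here columns are extended by zeros to sequences on $\mathbb Z$. We use two properties of a kernel.

- **(P1)** $\operatorname{rank}\mathbf K(z,y)\ge d-1$ for all roots of unity $z,y$.
- **(P2)** $\mathbf\Phi$ is invertible, and $\mathbf N_1\mathbf\Phi=\mathbf\Phi\mathbf N_2^T$ with $\mathbf N_1,\mathbf N_2\in\mathfrak A$ implies $\mathbf N_1=\mathbf N_2=c\mathbf I$.

**Lemma 6.3.** *For $\phi\ge2d$, both properties hold for almost every kernel and, if $\phi$ is odd, for almost every AGK.*

*Proof.* The properties amount to countably many lower bounds on ranks of matrices that are linear in $\mathbf\Phi$. For (2.3), these matrices are analytic on the space of all real symmetric $\mathbf\Lambda$. One witness for each bound therefore suffices, and its $\mathbf\Lambda$ need not be positive definite. Fix $q>1$.

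*(P1).* For general kernels, take $\mathbf\Phi=\operatorname{diag}(\mathbf I_d,\mathbf 0)$. For AGKs, take

$$\mathbf\Phi[i,j]=t^{(i-r)^2+(j-r)^2}q^{(i-r)(j-r)}.$$

At least $d-1$ indices satisfy $|i-r|<d/2$, and each is the unique index nearest to $r$ in its class modulo $d$. Restrict $\mathbf K(z,y)$ to these classes. Divide the row of $i$ by $t^{(i-r)^2}z^{\lfloor i/d\rfloor}$, and scale the columns likewise. As $t\to0$, the result tends to $[q^{(i-r)(j-r)}]$, an invertible scaled Vandermonde matrix.

*(P2).* A $\mathbf\Lambda$ with zero diagonal gives $[q^{(i-r)(j-r)}]$. Conjugation by $\operatorname{diag}(q^{-ri})$ preserves $\mathfrak A$, so for both families it suffices to treat $\mathbf\Phi=[q^{ij}]$.

We first record a fact. For an interval $I\subseteq[0,d)$, put $\mathbf V=\mathbf\Phi[I,I]$ and $\mathbf\Delta=\operatorname{diag}(q^{di})_{i\in I}$. Then $\mathbf\Phi[I+d,I]=\mathbf V\mathbf\Delta$ and $\mathbf\Phi[I,I+d]=\mathbf\Delta\mathbf V$. Suppose that $\mathbf B_1\mathbf T=\mathbf T\mathbf B_2^T$ for all three of these blocks $\mathbf T$. Since $\mathbf V$ is invertible, both $\mathbf B_i$ commute with $\mathbf\Delta$ and so are diagonal. Since $\mathbf V$ has no zero entry, $\mathbf B_1=\mathbf B_2$ is scalar.

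Write $\phi=nd+e$ with $n\ge2$ and $0\le e<d$. Let $I=[e,d)$ and $J=[0,e)$. In a matrix $\mathbf N\in\mathfrak A$, the columns in $J$ are supported on $J$, and those in $I$ on $[0,d+e)$. Its only possibly nonzero blocks are therefore

$$\begin{aligned}\mathbf N[J+ad,J+ad]&=\mathbf A, & \mathbf N[I+ad,I+ad]&=\mathbf B,\\ \mathbf N[J+ad,I+ad]&=\mathbf E, & \mathbf N[J+(a+1)d,I+ad]&=\mathbf F,\end{aligned}$$

where $0\le a\le n$ for $\mathbf A$ and $0\le a<n$ for the others.

Let $\mathbf N_1\mathbf\Phi=\mathbf\Phi\mathbf N_2^T$. The fact, applied to $I$, gives $\mathbf B_1=\mathbf B_2=c\mathbf I$. Subtract $c\mathbf I$ from both $\mathbf N_i$. If $e=0$, we are done.

Otherwise, the rows $I$ of $\mathbf N_2$ now vanish, so $\mathbf N_1\mathbf\Phi[:,I]=0$. Put $\mathbf W=\mathbf\Phi[J,I]$. The rows $J$, $J+d$, and $J+nd$ of this equation read

$$\begin{gathered}\mathbf A_1\mathbf W+\mathbf E_1\mathbf V=0,\\ (\mathbf A_1\mathbf W+\mathbf E_1\mathbf V)\mathbf\Delta+\mathbf F_1\mathbf V=0,\\ \mathbf A_1\mathbf W\mathbf\Delta^n+\mathbf F_1\mathbf V\mathbf\Delta^{n-1}=0.\end{gathered}$$

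Hence $\mathbf F_1=0$, $\mathbf A_1\mathbf W=0$, and $\mathbf E_1=0$. The same holds for $\mathbf N_2$ because $\mathbf\Phi$ is symmetric. The fact, applied to $J$, now makes $\mathbf A_1=\mathbf A_2$ scalar, and $\mathbf A_1\mathbf W=0$ makes that scalar zero. ∎

Call $\mathbf u$ *rich* if $\mathbf H_{\phi+d}(\mathbf u)$ has full column rank.

**Lemma 6.4.** *Assume (P2). If $\mathbf u$ is rich, then $\mathbf u\mathbf g^T$ and $\mathbf g\mathbf u^T$ are null only for $\mathbf g=0$. If $\mathbf u$ and $\mathbf v$ are rich, then $\mathsf D_{\mathbf\Phi}$ is injective on $W(\mathbf u,\mathbf v)$.*

*Proof.* The first claim follows from (6.1), since $\mathbf H(\mathbf g)$ contains every entry of $\mathbf g$.

If $\mathbf h\mathbf v^T-\mathbf u\mathbf g^T$ is null, then (6.1) gives $\mathbf H(\mathbf h)=\mathbf H(\mathbf u)\mathbf N_1$ and $\mathbf H(\mathbf g)=\mathbf H(\mathbf v)\mathbf N_2$, with $\mathbf N_1\mathbf\Phi=\mathbf\Phi\mathbf N_2^T$. For $i<\phi-d$, the entry $\mathbf h[da+d+i]$ appears in both rows $a$ and $a+1$ of $\mathbf H(\mathbf h)$. Equating the two expressions shows that the vector

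$$\big(\mathbf N_1[l,i+d]-\mathbf N_1[l-d,i]\big)_{0\le l<\phi+d}$$

lies in $\ker\mathbf H_{\phi+d}(\mathbf u)$. Thus $\mathbf N_1\in\mathfrak A$, and similarly $\mathbf N_2\in\mathfrak A$. By (P2), $\mathbf h=c\mathbf u$ and $\mathbf g=c\mathbf v$. ∎

We now prove the theorem for every kernel satisfying (P1) and (P2). Put $\kappa=(\phi+d)/(d-1)>3$, and let $\Omega$ be a nonempty Young diagram with $|\Omega|\le m^2/(8\kappa)$. Let $p\times p$ be the largest square in $\Omega$. For $1\le i,j\le p$, let $a_i$ count the cells of row $i$ outside this square, and let $b_j$ count those of column $j$.

*Allocating frequencies.* Call row $i$ *short* if $2a_i/m<d-1$, and put $n_i=\lfloor2a_i/m\rfloor+1\le d-1$. Otherwise call it *long*, and put $n_i=\phi+d$. In both cases $n_i\le1+2\kappa a_i/m$, so

$$\sum_i n_i\le\sqrt{|\Omega|}+\frac{2\kappa|\Omega|}{m}\le\frac m{\sqrt{24}}+\frac m4<\frac m2.$$

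Partition the frequencies into $A_0,A_1,\dots,A_p$, with $|A_i|=n_i$ for $i\ge1$ and $|A_0|>m/2$. Treat the columns likewise to obtain $A_0',\dots,A_p'$.

For $i,j\le p$, choose generic columns $\mathbf u_i\in B_{A_i}$ of $\mathbf U_1$ and $\mathbf v_j\in B_{A_j'}$ of $\mathbf U_2$. Then choose the remaining columns generically in $\mathbb C^M$. Both matrices are invertible. By (6.2), the vectors of long rows and long columns are rich.

An element of $\mathbf U_1W_\Omega\mathbf U_2^T$ has the form

$$\mathbf Z=\sum_{i,j\le p}c_{ij}\mathbf u_i\mathbf v_j^T+\sum_{i\le p}\mathbf u_i\mathbf g_i^T+\sum_{j\le p}\mathbf h_j\mathbf v_j^T,$$

with $\mathbf g_i\in\operatorname{span}(\mathbf v_{p+1},\dots,\mathbf v_{p+a_i})$ and $\mathbf h_j\in\operatorname{span}(\mathbf u_{p+1},\dots,\mathbf u_{p+b_j})$. Suppose that $\mathbf Z$ is null, and let $\mathbf Z^{ij}$ be its component in $B_{A_i}\otimes B_{A_j'}$. Clearly $\mathbf Z^{00}=0$.

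*The components $\mathbf Z^{i0}$ and $\mathbf Z^{0j}$.* We have $\mathbf Z^{i0}=\mathbf u_i(\pi\mathbf g_i)^T$, where $\pi$ projects onto $B_{A_0'}$. If row $i$ is long, this vanishes by Lemma 6.4.

Suppose that row $i$ is short, and let $\mathbf u_{i,z}$ be the component of $\mathbf u_i$ in $B_z$. Fix $y\in A_0'$. By (P1), the $n_i$ vectors $\hat{\mathbf u}_{i,z}^T\mathbf K(z,y)$, $z\in A_i$, are generic elements of spaces of dimension at least $n_i$, so they are independent. The map $\mathbf g\mapsto\mathsf D_{\mathbf\Phi}(\mathbf u_i(\pi\mathbf g)^T)$ thus has rank $n_i|A_0'|>a_i$. It is injective on the generic $a_i$-dimensional space containing $\mathbf g_i$, so $\mathbf g_i=0$.

Symmetrically, every $\mathbf Z^{0j}$ vanishes, and $\mathbf h_j=0$ for each short column.

*The components $\mathbf Z^{ij}$ with $i,j\ge1$.* If row $i$ and column $j$ are both long, then $\mathbf Z^{ij}\in W(\mathbf u_i,\mathbf v_j)$. If only the row is long, $\mathbf Z^{ij}$ has the form $\mathbf u_i\mathbf g^T$. If only the column is long, it has the form $\mathbf h\mathbf v_j^T$. In these three cases it vanishes by Lemma 6.4. If both are short, then $\mathbf Z^{ij}=c_{ij}\mathbf u_i\mathbf v_j^T$. By (P1) and genericity, $\mathbf u_i\mathbf v_j^T$ is not null, so $c_{ij}=0$.

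Thus $\mathbf Z=0$, and Prop. 3.1 completes the proof. ∎

### 6.6 Proof of Thm. 3.4

We use the linear form of Rado's theorem [17], [18]. Generic vectors, one from each of finitely many subspaces $S_t$, span a space of dimension $\min_T\big(|T|+\dim\sum_{t\notin T}S_t\big)$.

**Lemma 6.5.** *Let $E=\bigoplus_{a=1}^{n_1}E_a$ and $F=\bigoplus_{b=1}^{n_2}F_b$, with all summands of dimension $d$. Let $W\subseteq E\otimes F$ have dimension at most $n_1n_2$. For generic $g\in GL(E)\times GL(F)$, generic functionals, one on each component $E_a\otimes F_b$, are jointly injective on $gW$.*

*Proof.* For a set $T$ of pairs $(a,b)$, let $E_T$ be the sum of the corresponding components. Write $\Pi$ for orthogonal projections. Then $\dim(gW\cap E_T)\le\operatorname{tr}(\Pi_{gW}\Pi_{E_T})$.

By Schur's lemma, the average of $\Pi_{gW}$ over pairs of unitary matrices is scalar. The average of the trace is therefore

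$$\frac{\dim W}{n_1n_2d^2}\cdot d^2|T|\le|T|.$$

So $\dim(gW\cap E_T)\le|T|$ for some $g$. By semicontinuity, this holds for generic $g$ and all $T$ at once.

The functionals on the components outside $T$ span a subspace of the dual of $gW$ of dimension $\dim W-\dim(gW\cap E_T)\ge\dim W-|T|$. Rado's theorem gives the claim. ∎

By Prop. 3.1, it suffices to find, for each Young diagram of the stated size, one complex degradation in the given family that resolves it.

For part 2, support each pixel's kernel on its own $d\times d$ cell and apply Lemma 6.5.

For part 1, the coefficients of $z^ay^b$ in $\mathbf K(z,y)$ are free for $0\le a,b<n$. By interpolation, $\mathbf K$ can take arbitrary values on any $A\times A'$ with $|A|,|A'|\le n$. If $\phi=M$, then $n=m$, and Lemma 6.5 applies to the spaces $B_z$.

In general, partition the frequencies as evenly as possible into $\lceil m/n\rceil$ sets $A_\alpha$. Their sizes satisfy $n/2\le n_\alpha\le n$. Order the $M$ pairs $(\alpha,t)$, $0\le t<dn_\alpha$, by increasing $t/n_\alpha$, and use them to label both the rows and the columns of the core. The label $(\alpha,t)$ is preceded by at least $\sum_\gamma\lceil tn_\gamma/n_\alpha\rceil\ge tm/n_\alpha$ others.

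Let $\Omega$ be a Young diagram with $|\Omega|\le(1-4d/n)m^2$, viewed as a plane region of area $|\Omega|$. If it contains the cell labeled $((\alpha,t),(\beta,t'))$ with $t,t'\ge1$, then it contains the rectangle

$$\left[\frac{(t-1)m}{n_\alpha},\frac{tm}{n_\alpha}\right]\times\left[\frac{(t'-1)m}{n_\beta},\frac{t'm}{n_\beta}\right].$$

For fixed $(\alpha,\beta)$, these rectangles have disjoint interiors. Adding the cells with $t=0$ or $t'=0$, the number of cells of $\Omega$ of type $(\alpha,\beta)$ is at most

$$\frac{|\Omega|\,n_\alpha n_\beta}{m^2}+d(n_\alpha+n_\beta)\le n_\alpha n_\beta.$$

In each of $\mathbf U_1$ and $\mathbf U_2$, let the columns of type $\alpha$ form a basis of $B_{A_\alpha}$. The component of $\mathbf U_1\mathbf G\mathbf U_2^T$ in $B_{A_\alpha}\otimes B_{A_\beta}$ then involves only the entries of $\mathbf G$ of type $(\alpha,\beta)$. By Lemma 6.5 and interpolation, $\mathsf D_{\mathbf\Phi}$ is injective on this component of $\mathbf U_1W_\Omega\mathbf U_2^T$ for a nonempty Zariski-open set of kernels and bases. These finitely many open sets intersect, so some kernel resolves $\Omega$. ∎
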